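# Restricted Causal Inference from an Arbitrary List of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kłopotek's Fr(k)CI algorithm builds a belief network that keeps all independencies of order at most $k$ and indicates no false independency, even when some variables are hidden. Its guarantee rests on an exhaustive search, with about $n^{k+2}$ tests for $n$ visible variables. We remove this requirement. Given any list of true independencies of order at most $k$, our algorithm builds a network that keeps the whole list and indicates no false independency of any order. It runs in polynomial time and makes $O(k^2n^2)$ additional tests, each conditioning on a subset of a conditioning set from the list. Hidden and selection variables are allowed, and no sparsity is assumed. For every fixed $k\ge1$ the number of additional tests is optimal up to a constant factor.

**Keywords:** belief networks, hidden variables, selection bias, low-order independence tests

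# 1 Introduction

A belief network recovered from data asserts far more independencies than could ever be tested. Tests with large conditioning sets are unreliable, and tests with small ones are numerous. One would therefore like to know when a limited collection of tests suffices to trust everything the network asserts.

Kłopotek [9, Theorem 12] gave one answer. His Fr(k)CI algorithm, derived from the CI algorithm of Spirtes, Glymour and Scheines [17], searches through all conditioning sets of size at most $k$. The resulting network agrees with the underlying DAG on all statements of order at most $k$, and every independency it indicates is true. His experiments led him to regard this guarantee as costly.

Much is now known about searches of bounded order. Spirtes [16] showed that FCI remains correct when stopped at a given order, also under selection bias, and Rohekar et al. [15] gave another anytime algorithm. For systems without hidden variables, Wienöbst and Liśkiewicz [19] and Kocaoglu [10] described equivalence classes determined by the tests of order at most $k$. Lee, Ribeiro and Kocaoglu [11] replaced the bound on the order by a prescribed collection of conditioning sets. In each case the guarantee is tied to a systematic search.

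The closest work on repairing an incomplete search is RFCI, by Colombo et al. [6]. It supplements the PC adjacency search with further tests, for some separating sets over all of their subsets. Its guarantee concerns the individual marks of a partially oriented graph, which may correspond to several Markov equivalence classes. FCI+ [5] recovers the full equivalence class, with polynomially many tests if the degree is bounded, but does not bound their order. FCIT [12] keeps its graph well formed by undoing deletions that would spoil it. Bernstein et al. [2] obtain a graph without false independencies from any partial order. They condition on whole sets of predecessors and do not preserve a prescribed list. Logical solvers [8] accept arbitrary lists, but have no polynomial bound, and a graph that fits a list may indicate false independencies.

This paper presents an algorithm, called r(L)CI, that gives Kłopotek's guarantee for an **arbitrary** list $L$ of true independencies. Writing $I(\cdot)$ for the set of independencies indicated by a network, it returns a network $N$ with

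$$L\subseteq I(N)\subseteq I(G),$$

where $G$ is the underlying DAG. If $L$ has order at most $k$, it makes $O(k^2n^2)$ additional tests, all of order at most $k$ (Theorem 7). Kłopotek's guarantee is the special case in which $L$ is exhaustive. We also show that $\Omega(n^2)$ additional tests are necessary (Theorem 8). Finally, if an $\varepsilon$-fraction of the low-order statements may be missed, then $O(k^2n^2+n^2/\varepsilon)$ tests suffice in total, and still no false independency is indicated (Theorem 9). The longest proof is placed in Appendix A.

# 2 Basic Ideas Behind Restricted Causal Inference

A *network* is a DAG whose nodes are divided into visible, hidden and selection nodes. The set $V$ of visible nodes is fixed, and $|V|=n$. A *statement* $(a,b\mid S)$ consists of distinct $a,b\in V$ and a set $S\subseteq V\setminus\{a,b\}$. Its *order* is $|S|$. A network $N$ *indicates* the statement if $a$ and $b$ are d-separated by $S$ together with the selection nodes. The set of indicated statements is $I(N)$. Two sets are d-separated exactly when all their pairs are, so statements about sets need no separate treatment.

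The underlying network is $G$. As in [9], tests are assumed reliable: a *test* tells whether a statement belongs to $I(G)$. We write $a\perp b\mid S$ if it does and $a\not\perp b\mid S$ otherwise. By convention $a\not\perp a\mid S$. For $u\notin S$ put

$$\mathrm{Dep}(u\mid S)=\{z\in V\setminus S:\ z\not\perp u\mid S\}.$$

A set $S$ is an *irreducible separator* of $u,v$ if $u\perp v\mid S$ and $u\not\perp v\mid S\setminus\{s\}$ for every $s\in S$.

Fr(k)CI is analysed by means of including path graphs. We use instead the ancestral graphs of Richardson and Spirtes [13], and recall the definitions needed.

(i) An *ancestral graph* has at most one edge between two nodes, of the form $\to$, $\leftrightarrow$ or $-$. It has no directed cycle, no directed path between the ends of a bidirected edge, and no arrowhead at a node incident with an undirected edge. We write $x\,{*}\!\!\to y$ for an edge with an arrowhead at $y$.

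(ii) A node $x$ is *anterior* to $y$ if there is a path from $x$ to $y$, possibly trivial, on which every edge has a tail at the end nearer to $x$. The set of nodes anterior to some member of $X$ is $\mathrm{ant}(X)$.

(iii) A *walk* may repeat nodes. An inner occurrence of a node is a *collider* if both its edges have arrowheads at it. A walk is *active given $S$* if its colliders are in $S$ and its other inner occurrences are outside $S$. An ancestral graph $M$ indicates $(a,b\mid S)$ if no walk from $a$ to $b$ is active given $S$. This is the walk form of m-separation, and it defines $I(M)$.

(iv) A *collider path* is a path all of whose inner nodes are colliders. A single edge qualifies. For $W\subseteq V$, the undirected graph $M^a[W]$ has node set $W$ and joins the ends of every collider path of $M$ lying in $W$.

We use two results from [13].

**(R1)** For every network there is an ancestral graph on $V$ indicating the same statements. It has no undirected edges if the network has no selection nodes. Conversely, an ancestral graph becomes a network indicating the same statements when each $u\leftrightarrow v$ is replaced by $u\leftarrow h_{uv}\to v$ with $h_{uv}$ hidden, and each $u-v$ by $u\to s_{uv}\leftarrow v$ with $s_{uv}$ a selection node [13, Sections 4 and 6].

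**(R2)** An ancestral graph $M$ indicates $(a,b\mid S)$ if and only if $S$ separates $a$ from $b$ in $M^a[\mathrm{ant}(\{a,b\}\cup S)]$ [13, Theorem 3.18].

# 3 The New Algorithm

The *state* of the algorithm consists of an undirected graph $E$ on $V$, a set $S_{uv}$ for each pair $uv\notin E$, and a preorder $\preceq$ on $V$. Informally, $x\preceq y$ means that $x$ has not yet been excluded as a cause of $y$ or of selection. We need the following notions.

(i) We write $x\approx y$ if $x\preceq y\preceq x$, and $x\prec y$ if $x\preceq y$ and $y\not\preceq x$. A *class* is an equivalence class of $\approx$. The *bottom* $K_0=\{x: x\preceq y\text{ for all }y\}$ is either a class or empty. We put

$${\downarrow}X=\{z: z\preceq x\text{ for some }x\in X\},\qquad [x,t]=\{z:x\preceq z\preceq t\}.$$

(ii) A statement is *known* if it is in $L$ or has been tested and found to be an independency.

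(iii) **Delete**$(u,v,Z)$ is *admissible* if $uv\in E$ and $(u,v\mid Z)$ is known. It drops single elements from $Z$ as long as this is possible without destroying the independency. It then records the remaining set as $S_{uv}$ and removes $uv$ from $E$.

(iv) **Cut**$(x,t,Q)$ is *admissible* if $x\preceq t$, $x\in Q$, $t\notin Q$, and $Q$ is of one of two kinds:

- *first kind:* $Q=\mathrm{Dep}(u\mid S)\cap\mathrm{Dep}(v\mid S)$, where $u\perp v\mid S$;
- *second kind:* $Q=\mathrm{Dep}(u\mid S)$, where $[x,t]$ is disjoint from $S\cup K_0$.

It determines $Q\cap[x,t]$ by tests. It then removes from $\preceq$ all pairs $(z,z')$ with $z\in[x,t]\cap Q$ and $z'\in[x,t]\setminus Q$.

(v) Let $K$ be a class and $R\subseteq K$. A node $c\in R$ is *legally removable* from $R$ if, for every $uv\notin E$ with $c\in S_{uv}$, some $w\in\{u,v\}$ satisfies $c\prec w$ or $w\in K\setminus R$.

**The Restricted-to-a-List Causal Inference Algorithm (r(L)CI):**

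Input: a list $L\subseteq I(G)$ and access to tests.

Output: a network.

**A)** Let $E$ be complete, and let $x\preceq y$ for all $x,y$.

**B)** Replace $\preceq$ by the reflexive and transitive closure of those pairs $x\preceq y$ for which $xy\in E$ or $x\in K_0$.

**C)** Look for $uv\notin E$ and a common neighbour $c$ of $u,v$ in $E$ such that $c\notin S_{uv}$ and $c\preceq t$ for some $t\in\{u,v\}$. If there is none, go to D). Otherwise:

- **(C1)** if $c\perp w\mid S_{uv}$ for some $w\in\{u,v\}$, perform Delete$(c,w,S_{uv})$;
- **(C2)** else perform Cut$(c,t,\mathrm{Dep}(u\mid S_{uv})\cap\mathrm{Dep}(v\mid S_{uv}))$.

Return to B).

**D)** For each class $K$, start with $R=K$ and remove legally removable nodes from $R$ one at a time. Call $K$ *ordered* if $R$ becomes empty, and *unordered* if the process gets stuck. Write $x\lhd y$ if $x\prec y$, or if $x,y$ lie in one ordered class and $x$ was removed later than $y$.

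**E)** Form a graph $M$ from the edges of $E$. An edge becomes $x\to y$ if $x\lhd y$. It becomes $x-y$ if its ends lie in one unordered class. It becomes $x\leftrightarrow y$ if its ends are incomparable under $\preceq$.

**F)** If some known statement is not indicated by $M$, apply to it the procedure Repair of Appendix A. Perform the Delete or Cut that it returns, and return to B).

**G)** Turn $M$ into a network $N$ as in (R1), and output $N$.

**End of r(L)CI**

# 4 Differences to Kłopotek's Fr(k)CI Algorithm

The search steps B') and B") of Fr(k)CI have no counterpart here. The list may come from any source, such as B') alone, an interrupted search or random testing. Consequently, an edge may survive merely because nobody tried to remove it, and the orientation rules of CI are no longer justified.

For example, let $G$ consist of $a\to c$ and an isolated node $b$, and let $L=\{(a,b\mid\emptyset),(a,b\mid\{c\})\}$. The list removes only the edge $ab$. Any orientation of the two remaining edges loses one of the listed statements. Step C) makes two further tests and removes $bc$.

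Step C) is a form of the unshielded triple rule of RFCI [6]. Step D) adapts Kłopotek's legally removable nodes, and step G) is his last step with selection nodes added. Orienting edges by a partial order is also the basis of [2].

Discriminating paths are not used. Instead, step F) compares the current graph with what is known, and turns each discrepancy into a correction. Learning from discrepancies goes back to Angluin [1], and searching inside a counterexample by bisection to Rivest and Schapire [14]. Two things have to be established here. First, a correction can be found cheaply and without enlarging any conditioning set. Second, once no discrepancy remains, all the untested independencies of $M$ are true as well.

# 5 Properties of the Algorithm

Let $k\ge1$ bound the order of the statements in $L$. Let $\Gamma$ be the ancestral graph given for $G$ by (R1), and let $U_\Gamma$ be the set of ends of its undirected edges. Write $x\le y$ if $x\in U_\Gamma$ or $\Gamma$ has a directed path, possibly trivial, from $x$ to $y$.

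Nodes of $U_\Gamma$ receive no arrowheads. Hence $\le$ is a preorder, it is antisymmetric outside $U_\Gamma$, and $x\le y$ whenever $x$ is anterior to $y$ in $\Gamma$.

The first theorem collects facts that are known in various forms [4, 13, 18]. We include the short proofs.

**THEOREM 1**

*(i) In any ancestral graph, every node of a walk from $a$ to $b$ that is active given $S$ is anterior to a member of $\{a,b\}\cup S$. If the first edge has a tail at $a$, then $a$ is anterior to a member of $\{b\}\cup S$.*

*(ii) If $S$ is an irreducible separator of $u,v$, then each $s\in S$ satisfies $s\le u$ or $s\le v$.*

*(iii) If $z\in\mathrm{Dep}(u\mid S)$ and $\Gamma$ has a directed path from $z$ to $z'$ avoiding $S$, then $z'\in\mathrm{Dep}(u\mid S)$.*

*(iv) Let $u\perp v\mid S$ and $Q=\mathrm{Dep}(u\mid S)\cap\mathrm{Dep}(v\mid S)$. If $z\in Q$ and $z\le z'$, then $z'\in Q$.*

**PROOF:** (i) Leave a node along an edge of the walk that has a tail at it, and continue in this direction. Until a collider or an end is reached, every node is again left by a tail. This is because no arrowhead meets an undirected edge. Colliders lie in $S$, so both claims follow.

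(ii) Suppose some members of $S$ violate the claim. They lie outside $U_\Gamma$, so we can choose a $\le$-maximal one, $s$. Then $s$ is anterior to no member of $\{u,v\}\cup(S\setminus\{s\})$. There is a walk from $u$ to $v$ active given $S\setminus\{s\}$, and by (i) it avoids $s$. It is therefore active given $S$, a contradiction.

(iii) Append the directed path to an active walk from $u$ to $z$, taking the trivial walk if $z=u$.

(iv) Let $z\in Q$. Then $z\ne u,v$, and there are active walks from $u$ to $z$ and from $z$ to $v$. Their concatenation is not active, so both have an arrowhead at $z$. Thus $z\notin U_\Gamma$, and by induction it suffices to consider an edge $z\to z'$. If $z'\in S$, inserting $z\to z'\leftarrow z$ between the two walks gives an active walk from $u$ to $v$. Hence $z'\notin S$, and (iii) gives $z'\in Q$. Q.e.d.□

**Definition 1** *A state is sound if every $S_{uv}$ is an irreducible separator of $u,v$, and $x\le y$ implies $x\preceq y$.*

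In a sound state $E$ contains all adjacencies of $\Gamma$, and $U_\Gamma\subseteq K_0$. By Theorem 1(ii), also $S_{uv}\subseteq{\downarrow}\{u,v\}$. The initial state is sound, and the operations in step C) are admissible.

**THEOREM 2** *Step B) and admissible operations preserve soundness. A Cut makes at most four tests for each pair it removes from $\preceq$, and it removes at least one pair.*

**PROOF:** The claim for Delete is immediate. The relation $\le$ is generated by the directed edges of $\Gamma$ and the pairs $(x,y)$ with $x\in U_\Gamma$. Step B) retains all of these.

Consider Cut$(x,t,Q)$ and put $J=[x,t]$. If $(z,z')$ is removed and $z\preceq w\preceq z'$, then $w\in J$. So one of $(z,w)$ and $(w,z')$ is removed too. Hence the remaining relation is a preorder.

No removed pair $(z,z')$ has $z\le z'$. For the first kind this is Theorem 1(iv). For the second kind, $z\notin U_\Gamma$, so $z\le z'$ would give a directed path from $z$ to $z'$. By soundness this path lies in $J$, and so avoids $S$. Theorem 1(iii) would then give $z'\in Q$.

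The Cut removes $(z,t)$ for every $z\in J\cap Q$, and $(x,z)$ for every $z\in J\setminus Q$. These are $|J|-1\ge1$ distinct pairs. It makes at most $2|J|\le4(|J|-1)$ tests. Q.e.d.□

Step B) leaves $K_0$ unchanged, and any node below a node of $K_0$ belongs to $K_0$. Hence after this step the following holds:

$$\text{if }x\preceq y\text{ and }x\notin K_0,\text{ then }E\text{ has a path }x=z_0,\dots,z_m=y\text{ with }z_0\preceq\dots\preceq z_m.\tag{1}$$

In Theorems 3–6 the state is sound, step C) has found nothing, and $M$ is the graph formed in step E).

**THEOREM 3**

*(i) Only $K_0$ can be unordered, and only if $G$ has selection nodes.*

*(ii) $M$ is an ancestral graph. If an edge $xy$ has a tail at $x$, then $x\preceq y$.*

*(iii) If $M$ contains $c\to d$ with $c\approx d$, and $w\,{*}\!\!\to d$ with $w\ne c$, then $wc\in E$.*

**PROOF:** (i) Let $K$ be a class disjoint from $U_\Gamma$, and let $\emptyset\ne R\subseteq K$. Choose $c$ to be $\le$-maximal in $R$. If $c\in S_{uv}$, Theorem 1(ii) gives $w\in\{u,v\}$ with $c\le w$. Since $w\ne c$, we have $w\notin R$, and by soundness $c\preceq w$. So $c$ is legally removable, and $K$ is ordered.

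(ii) The relation $\lhd$ is a strict partial order contained in $\preceq$, and directed edges follow it. Bidirected edges join incomparable nodes. Undirected edges occur only when $K_0$ is unordered, and then every edge at a node of $K_0$ has a tail there.

(iii) Suppose $wc\notin E$. Then $d\in S_{wc}$, because step C) found nothing. The class of $d$ is ordered, so $d$ was legally removed, and therefore $d\lhd w$ or $d\lhd c$. Either contradicts an arrowhead at $d$. Q.e.d.□

Directions inside a class may differ from those in $\Gamma$, so anterior sets of $M$ need not contain those of $\Gamma$. The next theorem lets us pass to the sets ${\downarrow}X$, which contain both.

**THEOREM 4** *If $M$ indicates $(a,b\mid S)$, then $S$ separates $a$ from $b$ in $M^a[{\downarrow}(\{a,b\}\cup S)]$.*

**PROOF:** Put $X=\{a,b\}\cup S$, $W={\downarrow}X$ and $W_0=\mathrm{ant}_M(X)\subseteq W$. By (R2), $S$ separates $a$ from $b$ in $M^a[W_0]$. We enlarge $W_0$ to $W$ while keeping this property.

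Part I: Call the $\lhd$-least node of a class $K\ne K_0$ its *root*. We show that $W_0$ contains the root of every such class in $W$.

By (1), $K$ is connected in $E$. A shortest path within $K$ from the root to another node starts with an outgoing edge. By Theorem 3(iii) it has no collider, so it is directed. Thus the root is an ancestor of every node of $K$.

Suppose $w\to d$ with $d\in K$ and $w\prec d$. Apply Theorem 3(iii) repeatedly, going backwards along a directed path from the root to $d$. This shows that $w$ is a parent of the root.

If $K\subseteq W$, then (1) gives an increasing path from $K$ to a node of $X$. By what was just shown, at each change of class on this path the earlier root is an ancestor of the later root. The last root is an ancestor of the final node. So the root of $K$ lies in $W_0$.

Part II: If $K_0$ is unordered, add it to $W_0$. A node of $K_0\setminus W_0$ then has only tails at it, and so has no neighbour in $W_0$. The separation persists, and the enlarged set is closed under taking anterior nodes.

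Add the remaining nodes of $W$ one at a time, in an order compatible with $\lhd$. The current set $W'$ stays closed under taking anterior nodes. Hence every edge between the next node $d$ and $W'$ has an arrowhead at $d$.

Suppose $d$ has no parent in its own class. By Part I, $d\in K_0$. Then no edge has an arrowhead at $d$. So $d$ has no neighbour in $W'$, and the separation persists.

Otherwise let $c\in W'$ be the $\lhd$-greatest parent of $d$ in its class. By Theorem 3(iii), every other neighbour $w\in W'$ of $d$ is adjacent to $c$. If $w\approx d$, then $w\to c$ by the choice of $c$. If $w\not\approx d$, then the edge $wc$ has the same marks as $wd$. In both cases it has an arrowhead at $c$.

Let distinct $y,z\in W'$ be adjacent in $M^a[W'\cup\{d\}]$, or let both be adjacent to $d$ there. Then $M$ has a walk from $y$ to $z$ in $W'\cup\{d\}$ whose inner nodes are all colliders. Replace each occurrence of $d$ by $c$. An edge $c\to d$ can occur only at an end of the walk, and we contract it. The result is a walk from $y$ to $z$ in $W'$ whose inner nodes are all colliders. A shortest such walk is a collider path, so $y,z$ are adjacent in $M^a[W']$.

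Thus a path from $a$ to $b$ avoiding $S$ in $M^a[W'\cup\{d\}]$ would give such a path in $M^a[W']$. The separation persists. Q.e.d.□

**THEOREM 5** *If $M$ indicates $(u,v\mid S_{uv})$ for every $uv\notin E$, then $I(M)\subseteq I(G)$.*

**PROOF:** We first claim that the ends $u,v$ of any collider path $\pi$ of $\Gamma$ are joined by a collider path of $M$ that uses only nodes of $\pi$. We use induction on the length of $\pi$. A single edge of $\Gamma$ belongs to $E$. For a longer path, the induction hypothesis applies to the two parts into which any inner node divides it.

Suppose some node of $\pi$ lies outside ${\downarrow}\{u,v\}$. Choose a $\lhd$-maximal such node $x$. It is an inner node, and $x\notin K_0$. No node $y$ of $\pi$ has $x\lhd y$, since $y$ would also lie outside ${\downarrow}\{u,v\}$. So every edge of $M$ between $x$ and a node of $\pi$ has an arrowhead at $x$. The two collider paths supplied by induction therefore join at $x$ into one.

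Suppose now that $\pi$ lies in ${\downarrow}\{u,v\}$. If $uv\in E$ we are done, so assume $uv\notin E$. Since $S_{uv}\subseteq{\downarrow}\{u,v\}$, Theorem 4 shows that $S_{uv}$ separates $u$ from $v$ in $M^a[{\downarrow}\{u,v\}]$. By induction, each inner node of $\pi$ is adjacent to both $u$ and $v$ in that graph. So all inner nodes lie in $S_{uv}$. Then $\pi$ is active in $\Gamma$ given $S_{uv}$, a contradiction. This proves the claim.

Let $M$ indicate $(a,b\mid S)$, and put $X=\{a,b\}\cup S$. Soundness gives $\mathrm{ant}_\Gamma(X)\subseteq{\downarrow}X$. By the claim, $\Gamma^a[\mathrm{ant}_\Gamma(X)]$ is a subgraph of $M^a[{\downarrow}X]$. Theorem 4 and (R2) give $a\perp b\mid S$. Q.e.d.□

Let $\delta(z)$ be the number of neighbours of $z$ in $E$ that lie in the class of $z$. It never increases during a run.

**THEOREM 6** *Let $(a,b\mid S)$, with $|S|\le k$, be known but not indicated by $M$. Then Repair returns an admissible Delete or Cut in polynomial time. Both Repair and the returned operation condition only on subsets of $S$. The number of tests made by Repair is either $O(k^2)$, or at most $O(k^2)+\log_2(n/\delta(z))$ for a node $z$ whose value $\delta(z)$ is decreased by the returned operation.*

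See Appendix A.

We can now prove the main result.

**THEOREM 7** *Let $G$ be any network with $n$ visible nodes. Let $L\subseteq I(G)$ be any list of statements of order at most $k$, where $k\ge1$. Then r(L)CI outputs a network $N$ with the following properties.*

*(i) $L\subseteq I(N)\subseteq I(G)$. The network $N$ has no selection nodes unless $G$ has some.*

*(ii) The algorithm makes $O(k^2n^2)$ tests, with an absolute implied constant. Each test conditions on a subset of a conditioning set occurring in $L$. The running time is polynomial in $n$ and $|L|$, with an exponent independent of $k$.*

*(iii) A statement belongs to $I(N)$ if and only if it is indicated by every network that indicates $L$ and agrees with $G$ on the tests made.*

**PROOF:** By Theorems 2 and 6, the state is always sound. Every test conditions on a subset of the conditioning set of an already known statement. By induction, it conditions on a subset of a set occurring in $L$.

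Each return to step B) follows the removal of an edge from $E$ or of a pair from $\preceq$. So there are fewer than $3n^2/2$ returns. Each involves $O(k^2)$ tests in step C), Repair and Delete, apart from the logarithmic term of Theorem 6. A node $z$ contributes such a term at most once for each value of $\delta(z)$. These terms therefore sum to at most

$$n\sum_{d=1}^{n}\log_2\frac nd=n\log_2\frac{n^n}{n!}\le n^2\log_2 e.$$

By Theorem 2, all Cuts together make at most $4n^2$ tests. Whether $M$ indicates a statement is decided by a graph search, and the other steps are clearly polynomial. This proves (ii).

At the end, $M$ indicates all known statements. These include $L$ and every $(u,v\mid S_{uv})$. Theorem 5, Theorem 3(i) and (R1) give (i).

The network $N$ indicates every independency found by a test, and by (i) it indicates none that a test rejected. So $N$ is itself one of the networks described in (iii). If $G'$ is any other, the algorithm has the same run on $G'$ as on $G$. Applying (i) to $G'$ gives $I(N)\subseteq I(G')$. This proves (iii). Q.e.d.□

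Take for $L$ all true statements of order at most $k$. Then every test of r(L)CI can be answered by looking at $L$. The output agrees with $G$ up to order $k$ and indicates only true independencies. This is the guarantee of [9, Theorem 12].

# 6 The Number of Tests

In place of experiments, we give two further results on cost. The first shows that, for fixed $k$, the bound of Theorem 7 is optimal up to a constant factor.

**THEOREM 8** *For each $n\ge4$ there is a list $L$ of statements of order at most $1$ with the following property. Suppose an algorithm makes at most $t$ tests, of any order. Suppose that for every $G$ with $L\subseteq I(G)$ it outputs, with probability at least $1/2$, a network $N$ satisfying $L\subseteq I(N)\subseteq I(G)$. Then $t\ge n(n-3)/8-1$. This remains true if $G$ is promised to have only visible nodes.*

**PROOF:** Put $p=\lfloor n/4\rfloor$ and $q=n-2p$. Take nodes $a_i,b_i$ for $i\le p$, and $s_j$ for $j\le q$. For every pair $(i,j)$ choose exactly one of the edges $a_i\to s_j$ and $b_i\to s_j$. This gives $2^{pq}$ DAGs. All of them indicate the list $L$ consisting of the statements $(a_i,b_i\mid\emptyset)$ and $(a_i,b_i\mid\{s_j\})$.

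Any network $N$ indicating $L$ must indicate $(a_i,s_j\mid\emptyset)$ or $(b_i,s_j\mid\emptyset)$. Otherwise, in its ancestral graph, take shortest walks from $a_i$ to $s_j$ and from $s_j$ to $b_i$ that are active given $\emptyset$. Their concatenation is active given $\{s_j\}$ if $s_j$ is a collider on it, and given $\emptyset$ if not. Both contradict $L\subseteq I(N)$.

Exactly one of the two statements is true in $G$, and it reveals the edge chosen for $(i,j)$. Hence an output is correct for at most one of our DAGs. For fixed random choices, the algorithm has at most $2^t$ outputs. Its success probability on a uniformly chosen DAG is thus at most $2^{t-pq}$. Finally, $pq\ge n(n-3)/8$. Q.e.d.□

Keeping *every* independency of order $k$ requires an exhaustive search in the worst case, by a standard example. Take a complete DAG whose order begins with $S$, then $a$, then $b$, and remove the edge $a\to b$. Its only independency is $(a,b\mid S)$, so only that test distinguishes it from a complete DAG. Theorem 7 shows that this cost disappears once a small fraction of statements may be missed.

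**THEOREM 9** *Let $\mu$ be any distribution on statements of order at most $k$ from which we can sample, and let $0<\varepsilon,\eta<1$. Using*

$$O\!\left(k^2n^2+\frac{n^2+\log(1/\eta)}{\varepsilon}\right)$$

*tests of order at most $k$, and time polynomial in this number, one can construct a network $N$ such that:*

*(i) $I(N)\subseteq I(G)$ always;*

*(ii) $\mu(I(G)\setminus I(N))\le\varepsilon$ with probability at least $1-\eta$.*

**PROOF:** Draw $m=\lceil(n^2+\ln(1/\eta))/\varepsilon\rceil$ statements independently from $\mu$ and test them. Run r(L)CI on the independencies found. Theorem 7 gives (i) and the cost, and shows that the final $M$ agrees with $G$ on the whole sample.

We finish with the counting argument of [3]. There are at most $5^{\binom n2}\le e^{n^2}$ ancestral graphs on $V$. One that disagrees with $G$ on a set of measure above $\varepsilon$ agrees with it on the sample with probability at most $e^{-\varepsilon m}$. So (ii) fails with probability at most $e^{n^2-\varepsilon m}\le\eta$. Q.e.d.□

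# 7 Discussion and Concluding Remarks

The exhaustive search of Fr(k)CI serves two purposes. It finds independencies, and it ensures that the network built from them asserts nothing false. We have shown that the second purpose can be met after any search at all. For fixed $k\ge1$ its worst-case price is $\Theta(n^2)$ tests, and for unrestricted $k$ it is still polynomial. Since conditioning sets only shrink, other restrictions on them are respected too, for instance a bound on the number of joint states or a ban on particular variables.

The results have limits. As in [9], the listed statements and the tests made must agree with d-separation in $G$. The guarantee concerns independencies. We do not claim that each arrow of $N$ is causal, or that its pairwise hidden variables can reproduce every distribution generated by $G$. We have also not shown that the factor $k^2$ is necessary.

# References

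[1] D. Angluin: *Learning regular sets from queries and counterexamples*, Information and Computation 75 (1987), 87–106.

[2] D.I. Bernstein, B. Saeed, C. Squires, C. Uhler: *Ordering-based causal structure learning in the presence of latent variables*, Proc. AISTATS (2020), arXiv:1910.09014.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, M.K. Warmuth: *Occam's razor*, Information Processing Letters 24 (1987), 377–380.

[4] T. Claassen, T. Heskes: *A logical characterization of constraint-based causal discovery*, Proc. UAI (2011), arXiv:1202.3711.

[5] T. Claassen, J.M. Mooij, T. Heskes: *Learning sparse causal models is not NP-hard*, Proc. UAI (2013), arXiv:1309.6824.

[6] D. Colombo, M.H. Maathuis, M. Kalisch, T.S. Richardson: *Learning high-dimensional directed acyclic graphs with latent and selection variables*, Annals of Statistics 40 (2012), 294–321.

[7] E.N. Gilbert, E.F. Moore: *Variable-length binary encodings*, Bell System Technical Journal 38 (1959), 933–967.

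[8] A. Hyttinen, F. Eberhardt, M. Järvisalo: *Constraint-based causal discovery: conflict resolution with answer set programming*, Proc. UAI (2014).

[9] M.A. Kłopotek: *Fast restricted causal inference*, arXiv:1707.04584 (2017).

[10] M. Kocaoglu: *Characterization and learning of causal graphs with small conditioning sets*, Proc. NeurIPS (2023), arXiv:2301.09028.

[11] K. Lee, B. Ribeiro, M. Kocaoglu: *Constraint-based causal discovery from a collection of conditioning sets*, Proc. UAI, PMLR 286 (2025), 2486–2516.

[12] J. Ramsey, B. Andrews, P. Spirtes: *Efficient latent variable causal discovery: combining score search and targeted testing*, arXiv:2510.04263 (2025).

[13] T. Richardson, P. Spirtes: *Ancestral graph Markov models*, Annals of Statistics 30 (2002), 962–1030.

[14] R.L. Rivest, R.E. Schapire: *Inference of finite automata using homing sequences*, Information and Computation 103 (1993), 299–347.

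[15] R.Y. Rohekar, S. Nisimov, Y. Gurwicz, G. Novik: *Iterative causal discovery in the possible presence of latent confounders and selection bias*, Proc. NeurIPS (2021).

[16] P. Spirtes: *An anytime algorithm for causal inference*, Proc. AISTATS, PMLR R3 (2001), 278–285.

[17] P. Spirtes, C. Glymour, R. Scheines: *Causation, Prediction, and Search*, Springer (1993).

[18] J. Tian, A. Paz, J. Pearl: *Finding minimal d-separators*, Technical Report R-254, UCLA (1998).

[19] M. Wienöbst, M. Liśkiewicz: *Recovering causal structures from low-order conditional independencies*, Proc. AAAI (2020).

# Appendix A

**Proof of Theorem 6**

We describe Repair and justify it as we go. We have $a\perp b\mid S$, but $M$ contains a walk from $a$ to $b$ that is active given $S$. Take a shortest one.

**Part I: Dividing the walk.** No node of $S$ occurs twice. Indeed, both occurrences would be colliders, and the part between them could be omitted.

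Call a maximal run of nodes of $S$, together with its two neighbours on the walk, a *bridge*. There are at most $k$ bridges. They separate at most $k+1$ stretches, each of which avoids $S$ and has no inner collider.

In a stretch, once an edge has an arrowhead at its later end, all subsequent edges are directed forwards. The edges before the first such edge have tails at their later ends. So a stretch consists of a $\preceq$-decreasing chain, at most one bidirected edge, and a $\preceq$-increasing chain. The chains are weakly monotone and may be trivial.

Let the *type* of a node $z$ consist of the set $\{s\in S:s\preceq z\}$, the set $\{s\in S:z\preceq s\}$, and the truth value of $z\in K_0$. Along a monotone chain the type changes at most $2k+1$ times. We can therefore divide the walk at $O(k^2)$ nodes $a=y_0,\dots,y_\ell=b$, all outside $S$, into *pieces*. Each piece is a single edge, a monotone chain of constant type avoiding $S$, or a bridge.

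**Part II: Choosing a piece.** Test each $y_i$ against $a$ given $S$. Let $i\ge1$ be least with $y_i\perp a\mid S$. Put $x=y_{i-1}$ and $y=y_i$, so that $x\ne y$. Test $(x,y\mid S)$.

Suppose $x\not\perp y\mid S$. Then $x$ belongs to $Q=\mathrm{Dep}(a\mid S)\cap\mathrm{Dep}(y\mid S)$, a set of the first kind. By Theorem 1(i) applied to $M$, there is $t\in\{a,b\}\cup S$ with $x\preceq t$. No such $t$ lies in $Q$, because $a\perp y\mid S$ and $b\perp a\mid S$. Return Cut$(x,t,Q)$.

From now on $x\perp y\mid S$. If $xy\in E$, return Delete$(x,y,S)$. Otherwise the piece between $x$ and $y$ is a chain or a bridge.

**Part III: A chain of constant type.** By symmetry assume $x\preceq y$. If $[x,y]$ is disjoint from $S\cup K_0$, return Cut$(x,y,\mathrm{Dep}(x\mid S))$, which is admissible of the second kind.

Otherwise $x\approx y$. Indeed, if $x\preceq s\preceq y$ with $s\in S$, equality of types gives $y\preceq s\preceq x$. If $[x,y]$ meets $K_0$, then $x\in K_0$, and equality of types gives $y\in K_0$.

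So the chain lies in one class $K$. Let $H$ be the subgraph of $E$ induced on $K\setminus S$, and let $x=z_0,\dots,z_m=y$ be a shortest path in $H$. Let $w_i\ge1$ be the degree of $z_i$ in $H$. A node is adjacent to at most three nodes of a shortest path. Hence

$$\sum_{i=1}^m w_i\le3n,\qquad \delta(z_i)\le w_i+k\le(k+1)w_i .$$

We use the following result of Gilbert and Moore [7]. Given positive weights $w_1,\dots,w_m$ with sum $w$, one can construct in polynomial time a binary tree with leaves $1,\dots,m$, in this order, in which leaf $i$ has depth at most $\log_2(w/w_i)+2$.

Descend this tree. At a subtree with leaves $l+1,\dots,h$, maintain that $z_l\in\mathrm{Dep}(x\mid S)$ and $z_h\notin\mathrm{Dep}(x\mid S)$. This holds at the start. If $j$ is the last leaf of the left subtree, one test of $z_j$ against $x$ tells which subtree preserves the condition. We reach an index $i$ with $z_{i-1}\not\perp x\mid S$ and $z_i\perp x\mid S$ after at most

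$$\log_2\frac{n}{\delta(z_i)}+\log_2(3k+3)+2$$

tests.

If $z_{i-1}\perp z_i\mid S$, return Delete$(z_{i-1},z_i,S)$. Otherwise return Cut$(z_{i-1},z_i,\mathrm{Dep}(x\mid S)\cap\mathrm{Dep}(z_i\mid S))$, which is admissible of the first kind. After either operation $z_{i-1}$ is no longer a neighbour of $z_i$ in the same class. So $\delta(z_i)$ decreases.

**Part IV: A bridge.** Take a shortest collider path

$$x=c_0,\ c_1,\dots,c_r,\ c_{r+1}=y$$

of $M$ with inner nodes in $S$. Since $xy\notin E$, we have $r\ge1$. Call the indices $1,\dots,r$ *inner*. We claim that

$$c_j\not\preceq c_{j-1}\quad\text{and}\quad c_j\not\preceq c_{j+1}\qquad\text{for every inner }j.\tag{2}$$

Both edges at $c_j$ have arrowheads there, so (2) can fail only at a directed edge inside a class. Up to symmetry this means $x\to c_1$ with $x\approx c_1$. Theorem 3(iii) then gives $xc_2\in E$. So $c_2\ne y$ and $c_1\leftrightarrow c_2$. But then $x\leftrightarrow c_2$, and the path can be shortened. This proves (2). In particular, no inner $c_j$ lies in $K_0$.

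For $v\in S$ let $T(v)$ be the intersection of $S$ with the class of $v$. Put $T(x)=\{x\}$ and $T(y)=\{y\}$. For $0\le i\le r$ put

$$Z_i=\bigl(S\cap{\downarrow}\{c_i,c_{i+1}\}\bigr)\setminus\bigl(T(c_i)\cup T(c_{i+1})\bigr).$$

Test $(u,v\mid Z_i)$ for all $i$, all $u\in T(c_i)$ and all $v\in T(c_{i+1})$. The formula for $Z_i$ is unchanged when $c_i,c_{i+1}$ are replaced by $u,v$. So each pair from $S\cup\{x,y\}$ is tested with at most one conditioning set, and there are at most $\binom{k+2}{2}$ distinct tests.

Let $\{j,j'\}=\{i,i+1\}$ with $j$ inner. Then

$$\text{no node of }T(c_j)\text{ is }\preceq\text{ a node of }T(c_{j'})\cup Z_i.\tag{3}$$

For $T(c_{j'})$ this is (2). If $c_j\preceq z\in Z_i$, then (2) excludes $z\preceq c_{j'}$. So $z\preceq c_j$ and $z\in T(c_j)$, contrary to the definition of $Z_i$.

*At least one of the tests finds an independency.* Suppose not. Put $\rho_0=x$ and $\rho_{r+1}=y$. For inner $j$, choose a $\le$-minimal node $\rho_j$ of $T(c_j)$, noting that this set avoids $U_\Gamma$. These nodes are used only in the proof.

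For each $i$, let $\omega_i$ be a shortest walk in $\Gamma$ from $\rho_i$ to $\rho_{i+1}$ that is active given $Z_i$. Its ends do not recur as inner nodes. By Theorem 1(i), soundness and (3), it has an arrowhead at each end $\rho_j$ with $j$ inner.

Suppose $\omega_i$ has an inner node $s\in S\setminus Z_i$. By Theorem 1(i), $s$ is anterior to a member of $\{\rho_i,\rho_{i+1}\}\cup Z_i$. So $s\in{\downarrow}\{c_i,c_{i+1}\}$, and hence $s\in T(c_j)$ for an inner $j\in\{i,i+1\}$. By (3), the member in question must be $\rho_j$. Minimality gives $s=\rho_j$, which is impossible.

Every $\omega_i$ is therefore active given $S$. Consecutive walks meet in colliders that belong to $S$. Their concatenation is an active walk from $x$ to $y$, contradicting $x\perp y\mid S$.

We thus obtain $i$, $u\in T(c_i)$ and $v\in T(c_{i+1})$ with $u\perp v\mid Z_i$. If $c_i\perp c_{i+1}\mid Z_i$, return Delete$(c_i,c_{i+1},Z_i)$. Otherwise put

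$$(z,z',t)=\begin{cases}(c_i,\ u,\ c_{i+1})&\text{if }u\perp c_{i+1}\mid Z_i,\\ (c_{i+1},\ v,\ u)&\text{if }u\not\perp c_{i+1}\mid Z_i.\end{cases}$$

In both cases $z\in\mathrm{Dep}(t\mid Z_i)$ and $z'\notin\mathrm{Dep}(t\mid Z_i)$. So $z,z'$ are distinct members of one set $T(c_j)$ with $j\in\{i,i+1\}$, and $j$ must be inner. The interval $[z,z']$ is the class of $c_j$, which is disjoint from $Z_i\cup K_0$. Return Cut$(z,z',\mathrm{Dep}(t\mid Z_i))$, which is admissible of the second kind.

In every case an admissible operation is returned, and all conditioning sets are subsets of $S$. The walks and paths that Repair needs are found by breadth-first search, so the time is polynomial. It makes $O(k^2)$ tests, apart from the term $\log_2(n/\delta(z_i))$ in Part III. Q.e.d.□
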